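# Three Thresholds for the Local Convergence Rate of Smooth Dynamical Systems for Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamical systems for canonical correlation analysis are slowed by a small gap $\gamma$ between canonical correlations and by a large condition number $\kappa$ of the within-set covariances. We determine how much of the data a system must observe to be rid of each. The systems considered are smooth and autonomous, and they observe the covariances through $N$ linear functionals that may depend on the state. Speed means the worst decay rate at exponentially stable equilibria, relative to the fastest local mode. Take sets of $m\le n$ variables and $r$ canonical pairs. Up to $O(nr)$, the least $N$ for which the rate can be independent of $\kappa$ is $(m^2+n^2)/2$. For independence of $\gamma$ it is $mn+m^2/2$, and for independence of both it is $(m+n)^2/2$. When $m=n$, the optimal rate has successively the orders $\sqrt{\gamma/\kappa}$, $\sqrt\gamma$, $\max(\sqrt\gamma,1/\sqrt\kappa)$ and $1$ as $N$ grows from $4nr$. The transitions lie within $O(nr)$ of $n^2$, $3n^2/2$ and $2n^2$.

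**Keywords:** Canonical correlation analysis, dynamical systems, lower bounds, adaptive preconditioning, Borsuk–Ulam theorem

## 1 Introduction

Canonical correlation analysis (CCA) [2] finds the most correlated linear combinations of two sets of variables. Its data are a cross-covariance matrix $A$ and two within-set covariance matrices $B,C$. In [1], the canonical variates are obtained from the gradient system of a quartic cost,

$$x'=Ay-Bx\,x^TBx,\qquad y'=A^Tx-Cy\,y^TCy, \tag{1}$$

and from triangular and weighted versions of it. Related systems appear in [3]–[5].

The conclusion of [1] reports that penalty terms may speed up convergence. Momentum, auxiliary variables and adaptive preconditioners are other options. We ask how much all these devices together can gain. The answer depends on the number $N$ of linear functionals of $(A,B,C)$ that enter the vector field at a given state. For two sets of $n$ variables and $r$ pairs, the best local rate defined in Section 2 is as follows, up to absolute constants and outside windows of width $O(nr)$ around the thresholds.

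| Number of functionals | Best local rate |
|---|---|
| from $4nr$ to $n^2$ | $\sqrt{\gamma/\kappa}$ |
| from $n^2$ to $3n^2/2$ | $\sqrt\gamma$ |
| from $3n^2/2$ to $2n^2$ | $\max(\sqrt\gamma,\ 1/\sqrt\kappa)$ |
| above $2n^2$ | $1$ |

The data have $2n^2+n$ entries. Thus nothing improves on the order attained by the triangular system with momentum until half of the data are observed. Half suffices to remove $\kappa$, three quarters are needed to remove $\gamma$, and removing both takes essentially everything. For $m<n$ we also locate these three thresholds, and the first two change order at $n=2m$.

Algorithms using about $\sqrt{\kappa/\gamma}$ matrix–vector products are known [6]. The closest lower bounds concern quadratic minimization. Arjevani and Shamir [7] treat iterations whose coefficients do not adapt to the data. Ugrinovskii, Petersen and Shames [8] bound the asymptotic rate of fixed-coefficient iterations by a gain-margin argument. Our Lemma 10 is a matrix form of the same phenomenon, but the systems here may adapt in any smooth nonlinear way.

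Query lower bounds for eigenvectors and linear systems [9], [10] count all products made, and so need the dimension to be large compared with the bound. Ours hold in fixed dimension as $\kappa\to\infty$ and $\gamma\to0$. The idea of moving the data within a level set of finitely many linear functionals is familiar from elicitation complexity [11]. We know of no earlier work that locates the thresholds above.

Throughout, a prime on a state variable denotes a time derivative, and $t$ denotes a parameter in the data. The symbol $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the Euclidean norm, $\preceq$ is the semidefinite order, and $\oplus$ forms block diagonal matrices. The upper triangular part of $X$, including the diagonal, is $UT(X)$.

## 2 Formulation of the Problem

Fix integers $1\le r<m\le n$ and real numbers $\kappa\ge16$ and $0<\gamma\le1/(16r)$. Let $\Theta$ be the vector space of triples $\theta=(A,B,C)$, where $A$ is $m\times n$ and $B,C$ are symmetric of orders $m,n$. When $B,C\succ0$, the canonical correlations $\sigma_1\ge\dots\ge\sigma_m$ are given by the singular value decomposition

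$$\bar A=B^{-1/2}AC^{-1/2}=\sum_i\sigma_iu_iv_i^T .$$

The data will range over the open set $\mathcal C\subset\Theta$ defined by

$$\tfrac2\kappa I\prec B\prec2I,\qquad \tfrac2\kappa I\prec C\prec2I,\qquad \sigma_1<1,\qquad \sigma_i-\sigma_{i+1}>\gamma\quad(i\le r).$$

A *system with $N$ readings* consists of a vector field and a scalar output,

$$z'=f(z,\theta)=g(z,L(z)\theta),\qquad o(z,\theta)=h(z,L(z)\theta). \tag{2}$$

The state $z$ lies in an open subset of a Euclidean space of any dimension. Each $L(z):\Theta\to\mathbb R^N$ is linear, and the entries of $L(z)\theta$ are the *readings*. The maps $L,g,h$ are $C^2$, with $g,h$ defined on a common open set. They may depend on $m,n,r,\kappa,\gamma$.

An equilibrium is *stable* if all eigenvalues of its Jacobian $\partial_zf$ have negative real part. The system is a *solver* if, for every $\theta\in\mathcal C$, it has a stable equilibrium and every stable equilibrium has output $\sigma_r(\theta)$. The *rate* of a solver is

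$$\rho=\frac\delta\Lambda,\qquad \delta=\inf(-\operatorname{Re}\lambda),\qquad \Lambda=\sup|\lambda|. \tag{3}$$

Here $\lambda$ runs over the Jacobian eigenvalues at all stable equilibria for all $\theta\in\mathcal C$, and $\rho=0$ if $\Lambda=\infty$. Dividing by $\Lambda$ prevents a gain from merely rescaling time.

A *gradient* system is one with $Wf=\nabla_z\Phi(z,\theta)$ for some function $\Phi$, where $W\succ0$ is a $C^1$ function of the state and the readings. Ordinary gradient systems have $W=I$.

The three thresholds are

$$N_\kappa(m,n)=\binom{m+1}2+\binom{n+1}2,\qquad N_\gamma(m,n)=mn+\binom{m+1}2,\qquad N_*(m,n)=\binom{m+n+1}2 .$$

**Remark 1:** A solver need only report one number. A system that finds the $r$-th pair of canonical vectors $x_r,y_r$, in any scaling, can report $\sigma_r$ from the three further readings $x_r^TAy_r$, $x_r^TBx_r$, $y_r^TCy_r$.

**Remark 2:** The rate is local, and arithmetic on the readings is free. Time-varying schemes are outside the model, as are schemes that are not smooth at the solution, such as conjugate gradients. For $r>1$ the maximizers of the unweighted cost behind (1) are not isolated. It is then the triangular and weighted systems of [1] that have stable equilibria in our sense.

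## 3 Limits on the Rate

The smallest case shows the obstacle.

**Example:** Let $m=n=2$ and $r=1$. Take $A=\operatorname{diag}(\frac12,a)$, $B=\operatorname{diag}(1,b)$ and $C=I$. The point $x=y=e_1/\sqrt2$ is an equilibrium of (1), and its readings $Ay,A^Tx,Bx,Cy$ do not depend on $a$ or $b$. Its Jacobian contains the block

$$-\begin{bmatrix}b/2&-a\\-a&1/2\end{bmatrix}.$$

For $b=3/\kappa$ and $a=(\frac12-2\gamma)\sqrt b$, the data lie in $\mathcal C$ and this block has an eigenvalue of modulus at most $12\gamma/\kappa$. The equilibrium has been made slow by a change that its readings do not register.

A general solver chooses what to read, and may choose differently at each state. The next result limits what any choice can achieve.

**Theorem 1.** *Put $k=m-r$ and $l=n-r$. In each of the following cases, every solver with $N$ readings has $\rho\le8\sqrt\varepsilon$, and every gradient solver with $N$ readings has $\rho\le\varepsilon$.*

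- *(a) $N<N_\kappa(k,l)$ and $\varepsilon=3/\kappa$.*
- *(b) $N<N_\gamma(k,l)$ and $\varepsilon=16\gamma$.*
- *(c) $N<N_*(k,l)$ and $\varepsilon=6\max(\gamma,1/\kappa)$.*
- *(d) $N<kl$ and $\varepsilon=900\gamma/\kappa$.*

The proof occupies the rest of this section. We fix a solver and may assume $\rho>0$.

### 3.1 Unobserved Directions

Let $M$ be a symmetric matrix with diagonal blocks $M_{11},M_{22}$ of orders $k,l$, and put $M^d=M_{11}\oplus M_{22}$. With $c_i=1-i/(2r)$, define $\theta(M)$ by

$$A=\operatorname{diag}(c_1,\dots,c_r)\oplus(-\tfrac12M_{12}),\qquad B=I_r\oplus M_{11},\qquad C=I_r\oplus M_{22}.$$

Call $M$ *admissible* if

$$\tfrac2\kappa I\prec M^d\prec2I\qquad\text{and}\qquad M\succ2\gamma M^d. \tag{4}$$

The second condition says that $\|M_{11}^{-1/2}M_{12}M_{22}^{-1/2}\|<1-2\gamma$. So for admissible $M$ we have $\theta(M)\in\mathcal C$ and $\sigma_r=c_r=\frac12$.

For $v\in\mathbb R^{k+l}$, let $\Delta_v\in\Theta$ be the following perturbation of $A$ alone. It adds the first $k$ entries of $v$ to the last $k$ entries of column $r$, and the last $l$ entries of $v$ to the last $l$ entries of row $r$.

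**Lemma 2.** *If $M$ is admissible, then*

$$\frac{d^2}{ds^2}\,\sigma_r(\theta(M)+s\Delta_v)\Big|_{s=0}=2v^TM^{-1}v .$$

**Proof:** Put $S=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$ and $T=B\oplus C$, and let $sS_1$ be the perturbation of $S$. The number $\sigma_r=\frac12$ is a simple eigenvalue of the pencil $(S,T)$. Its eigenvector $w=(e_r,e_r)/\sqrt2$ satisfies $w^TTw=1$ and $w^TS_1w=0$.

Differentiating the eigenvalue equation twice shows that the second derivative is $2w^TS_1w_1$, where $(\frac12T-S)w_1=S_1w$. The vector $S_1w$ equals $v/\sqrt2$ on the $k+l$ coordinates belonging to $M$ and vanishes elsewhere. These coordinates carry a direct summand of $\frac12T-S$ equal to $M/2$. The formula follows. ∎

Given an admissible $M_0$, choose a stable equilibrium $z_0$ for $\theta(M_0)$. Since $\theta(M)$ is affine in $M$, the map

$$\ell(H)=L(z_0)\big(\theta(H)-\theta(0)\big)\in\mathbb R^N$$

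is linear. Its kernel consists of the directions that are unobserved at $z_0$.

**Proposition 3.** *Let $\ell(H)=0$ and $M_t=M_0-tH$. Suppose that $M_t$ is admissible for $0\le t<a$ and that $M_b$ is singular, where $0<a\le b\le(1+\varepsilon)a$. Then $\rho\le8\sqrt\varepsilon$. For a gradient solver, $\rho\le\varepsilon$.*

**Proof:** Write $\theta_t=\theta(M_t)$. The readings $L(z_0)\theta_t$ are the same for all real $t$. Hence $z_0$ is an equilibrium for every $\theta_t$, and the derivatives of $g$ and $h$ are always evaluated at the same point. By the chain rule, $J(t)=\partial_zf(z_0,\theta_t)$ is affine in $t$. Likewise, all partial derivatives of $f$ and $o$ of order at most two at $(z_0,\theta_t)$ are polynomials in $t$.

*Step 1: $J(b)$ is singular.* Fix $v$, and take $t$ close to $0$. The implicit function theorem gives a $C^2$ curve $z(s)$ of equilibria for the data $\theta_t+s\Delta_v$, with $z(0)=z_0$. For small $s$ they are stable, so their output is $\sigma_r$. Using subscripts for derivatives at $s=0$, we have

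$$z_s=-J(t)^{-1}f_\theta\Delta_v,\qquad z_{ss}=-J(t)^{-1}\big(f_{zz}[z_s,z_s]+2f_{z\theta}[z_s,\Delta_v]+f_{\theta\theta}[\Delta_v,\Delta_v]\big).$$

The second derivative of the output is therefore $q_v(t)/(\det J(t))^3$ for some polynomial $q_v$. By Lemma 2,

$$2v^TM_t^{-1}v=\frac{q_v(t)}{(\det J(t))^3}$$

near $t=0$, and hence as an identity of rational functions.

If $\det J(b)\ne0$, the left side stays bounded as $t\to b$, for every $v$. By polarization $M_t^{-1}$ stays bounded, which is impossible because $M_b$ is singular.

*Step 2: $z_0$ remains stable.* Let $\alpha(t)$ be the largest real part of an eigenvalue of $J(t)$. This function is continuous, and $\alpha(0)\le-\delta$. By (3) it takes no value in $(-\delta,0)$ for $t\in[0,a)$. So $z_0$ is stable throughout $[0,a)$. By (3) and continuity, all eigenvalues of $J(t)$ satisfy $\operatorname{Re}\lambda\le-\delta$ and $|\lambda|\le\Lambda$ on $[0,a]$.

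*Step 3: The bounds.* Lemma 10 (see Appendix), applied to $J/\Lambda$, gives $\rho\le8\sqrt\varepsilon$.

For a gradient solver, $W$ has a constant value $W_0$ at $(z_0,\theta_t)$, and $W_0J(t)$ is a Hessian. Thus $\hat J(t)=W_0^{1/2}J(t)W_0^{-1/2}$ is symmetric and affine in $t$. Writing $b=(1+\varepsilon_1)a$, we obtain

$$\hat J(b)=(1+\varepsilon_1)\hat J(a)-\varepsilon_1\hat J(0)\preceq(-\delta+\varepsilon_1\Lambda)I .$$

Since $\hat J(b)$ is singular, $\rho\le\varepsilon_1\le\varepsilon$. ∎

It remains to find a suitable direction in the kernel of an arbitrary $\ell$. We write

$$H=\begin{bmatrix}P&E\\E^T&Q\end{bmatrix}.$$

### 3.2 Three Linear Families

**Proof of Theorem 1(a):** Take $M_0=I$. The matrices with $E=0$ form a space of dimension $N_\kappa(k,l)$, so one of them is nonzero and lies in $\ker\ell$. Scale it so that $\lambda_{\max}(H)=\|H\|=1$, which gives $b=1$. Here $M_t=M_t^d$, and its spectrum lies in $[1-t,1+t]$. So (4) holds for $t<a=1-2/\kappa$, and $b/a-1\le3/\kappa$. ∎

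**Proof of Theorem 1(b):** Let $M_0$ have identity diagonal blocks and off-diagonal block $\frac12[I_k\ \ 0]$. It is admissible, and $M_0\succeq\frac12I$. Consider the directions in which

- $P$ is any symmetric matrix;
- $Q=Q_1\oplus0$, with $Q_1$ symmetric of order $k$;
- $E=[E_1\ \ E_2]$, with $E_1$ skew-symmetric of order $k$ and $E_2$ arbitrary.

They form a space of dimension

$$k(k+1)+\binom k2+k(l-k)=N_\gamma(k,l),$$

so this space contains a nonzero $H\in\ker\ell$. Scale it so that $M_0^{-1/2}HM_0^{-1/2}$ has norm $1$ and has $1$ as an eigenvalue. Then $b=1$ and

$$(1-t)M_0\preceq M_t\preceq(1+t)M_0 .$$

In particular $M_t\succ0$ and $M_t^d\prec2I$ for $0\le t<1$.

Let $u\in\mathbb R^k$ be a unit vector and put $\tilde u=(u,0)\in\mathbb R^l$. Skew-symmetry gives $u^T(M_t)_{12}\tilde u=\frac12$. Hence

$$\big(u^T(M_t)_{11}u\big)\big(\tilde u^T(M_t)_{22}\tilde u\big)\ge\tfrac14 .$$

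Both factors are below $2$, so both exceed $\frac18$. The rest of $(M_t)_{22}$ is an identity summand. Therefore $M_t^d\succ\frac18I\succeq\frac2\kappa I$.

Finally, $M_t-2\gamma M_t^d\succ(\frac{1-t}2-4\gamma)I$. So (4) holds for $t<a=1-8\gamma$, and $b/a-1\le16\gamma$. ∎

**Proof of Theorem 1(c):** Take $M_0=I$ and any nonzero $H\in\ker\ell$, scaled as in (a). Then $b=1$. The spectra of both $M_t$ and $M_t^d$ lie in $[1-t,1+t]$. So (4) holds for $t<a=1-\max(4\gamma,2/\kappa)$. Since $a\ge\frac34$, we have $b/a-1\le6\max(\gamma,1/\kappa)$. ∎

### 3.3 A Nonlinear Family

For part (d), the gap must close just as a covariance becomes ill conditioned, and in a direction that is affected by the ill conditioning. We arrange this by making $E$ a nonlinear odd function of $(P,Q)$. The construction borrows from [1] the use of a diagonal weight with distinct entries.

**Proof of Theorem 1(d):** Take $M_0=I$ and $\eta=3/\kappa$. Let $\mathcal S$ be the set of symmetric pairs $(P,Q)$ with $\max(\|P\|,\|Q\|)=1$. It is the unit sphere of a normed space of dimension $N_\kappa(k,l)$.

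*Step 1: An odd map.* Let $D=\operatorname{diag}(1,\dots,k)$ and $\Omega=[D\ \ 0]\in\mathbb R^{k\times l}$. Define

$$\varphi(\lambda)=\operatorname{sign}(\lambda)\max(|\lambda|-1+\eta,\,0),\qquad Y=\varphi(P),\qquad Z=\varphi(Q),\qquad E_0=Y\Omega+\Omega Z .$$

Partition $Z$ into blocks of orders $k$ and $l-k$, so that $E_0=[YD+DZ_{11}\ \ \ DZ_{12}]$. Let the vector $\omega$ list the diagonal entries of $Y$ and the independent entries of $Z_{22}$. Its length is

$$k+\binom{l-k+1}2=N_\kappa(k,l)-kl .$$

We claim that $E_0$ and $\omega$ have no common zero on $\mathcal S$. At a common zero, $Z_{12}$, $Z_{22}$ and the diagonal of $Y$ vanish, and so the diagonal of $Z_{11}$ vanishes too. For distinct $i,j\le k$, entries $(i,j)$ and $(j,i)$ of $E_0$ give

$$jY_{ij}+iZ_{ij}=0,\qquad iY_{ij}+jZ_{ij}=0,$$

so $Y_{ij}=Z_{ij}=0$. Thus $Y=Z=0$. But $P$ or $Q$ has an eigenvalue $\pm1$, where $\varphi\ne0$. This proves the claim.

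Put $P_\pm=(1+\eta)I\mp P$ and $Q_\pm=(1+\eta)I\mp Q$. These matrices are positive definite. Define

$$\nu(X)=\max_\pm\big\|P_\pm^{-1/2}XQ_\pm^{-1/2}\big\|,\qquad E=\frac{E_0}{\nu(E_0)+|\omega|}.$$

The denominator is positive, continuous and even on $\mathcal S$. So $H$ is a continuous odd function of $(P,Q)$.

The map $(P,Q)\mapsto(\ell(H),\omega)$ is continuous and odd. Since $N<kl$, it has fewer than $N_\kappa(k,l)$ components. By Theorem 8 (see Appendix) it has a zero, which we now fix.

At this zero $\ell(H)=0$ and $\nu(E)=1$. The latter equality says that both matrices $(1+\eta)I\mp H$ are positive semidefinite and that one of them is singular. After replacing $(P,Q)$ by its negative if necessary,

$$\lambda_{\max}(H)=1+\eta .$$

*Step 2: Doubling $E$ has little effect.* Let $H(s)$ be $H$ with $E$ replaced by $sE$, and put $\psi(s)=\lambda_{\max}(H(s))$. We show that

$$\psi(2)\le c:=1+128\eta. \tag{5}$$

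With $U=(cI-P)^{-1/2}$ and $V=(cI-Q)^{-1/2}$, it suffices to prove $\|UEV\|\le\frac12$.

Let $\Pi_+,\Pi_-,\Pi_0$ be the spectral projections of $P$ for $[1-\eta,1]$, for $[-1,-1+\eta]$, and for the remaining interval. Define $\tilde\Pi_+,\tilde\Pi_-,\tilde\Pi_0$ likewise for $Q$. Since $\Pi_0Y=0$ and $Z\tilde\Pi_0=0$, we have $\Pi_0E\tilde\Pi_0=0$. Therefore

$$E=\Pi_+E+\Pi_-E+\Pi_0E\tilde\Pi_++\Pi_0E\tilde\Pi_- . \tag{6}$$

From $\nu(E)=1$ we get

$$\|U\Pi_\pm EV\|\le\|U\Pi_\pm P_\pm^{1/2}\|\,\|Q_\pm^{1/2}V\|.$$

The matrices on the right are functions of $P$ and of $Q$, respectively. Evaluating them on the spectra gives

$$\|U\Pi_+EV\|^2\le\frac{2\eta}{128\eta}\cdot1=\frac1{64},\qquad \|U\Pi_-EV\|^2\le\frac{2\eta}{2+\eta}\cdot\frac{2+\eta}{128\eta}=\frac1{64}.$$

Exchanging the roles of $P$ and $Q$ gives $\|UE\tilde\Pi_\pm V\|\le\frac18$. As $\Pi_0$ commutes with $U$, each term of (6) contributes at most $\frac18$ to $\|UEV\|$. This proves (5).

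*Step 3: The line.* The function $\psi$ is convex. It is also even, because $H(s)$ and $H(-s)$ are similar. Hence it is nondecreasing for $s\ge0$. Put

$$\beta=\frac1{1-2\gamma},\qquad a=\frac1{\psi(\beta)},\qquad b=\frac1{\psi(1)}=\frac1{1+\eta}.$$

Then $a\le b$, and $M_b$ is singular. For $0\le t<a$ we have $1-t>3/(\kappa+3)\ge2/\kappa$, which gives the first condition in (4). The second holds because

$$M_t-2\gamma M_t^d=(1-2\gamma)\big(I-tH(\beta)\big)\succ0 .$$

Finally, convexity and (5) give

$$\frac ba-1\le\psi(\beta)-\psi(1)\le(\beta-1)\big(\psi(2)-\psi(1)\big)\le\frac{16\gamma}7\cdot127\cdot\frac3\kappa<\frac{900\gamma}\kappa .$$

Proposition 3 completes the proof. ∎

**Remark 3:** The slow equilibria cannot be avoided by a fixed initialization that always succeeds. Suppose that, from one initial state, the solution converges to a stable equilibrium $z_*(\theta)$ for every $\theta\in\mathcal C$. A stable equilibrium and an attracting neighborhood of it persist under small changes of the data. So $z_*$ is locally the branch given by the implicit function theorem. The set of $t\in[0,a)$ with $z_*(\theta_t)=z_*(\theta_0)$ is then open and closed. Hence Theorem 1 also holds when (3) is taken only over the equilibria actually reached.

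## 4 Systems Attaining the Limits

**Theorem 4.** *There are solvers with the following numbers of readings and rates.*

- *(a) $N\le4nr$ and $\rho\ge\frac12\sqrt{\gamma/\kappa}$.*
- *(b) $N\le N_\kappa(m,n)+4nr$ and $\rho\ge\frac12\sqrt\gamma$.*
- *(c) $N\le N_\gamma(m,n)+4nr$ and $\rho\ge1/\sqrt{2\kappa}$.*
- *(d) $N=N_*(m,n)$ and $\rho=1$.*

*In (a)–(c), every stable equilibrium contains the first $r$ pairs of canonical vectors.*

For (d), read all of $\theta$ and use $z'=\sigma_r(\theta)-z$ with output $z$. The other three systems are built from the triangular system of [1].

### 4.1 The Triangular System

For $x\in\mathbb R^{m\times r}$ and $y\in\mathbb R^{n\times r}$, this system is

$$x'=Ay-Bx\,UT(x^TBx),\qquad y'=A^Tx-Cy\,UT(y^TCy). \tag{7}$$

It reads $Ay,A^Tx,Bx,Cy$, which is at most $4nr$ numbers. Its $j$-th pair of columns $w_j=(x_j,y_j)$ satisfies $w_j'=\nabla_jF_j$, where $\nabla_j$ is the gradient in $w_j$ and

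$$F_j=x_j^TAy_j-\tfrac14(x_j^TBx_j)^2-\tfrac14(y_j^TCy_j)^2-\tfrac12\sum_{i<j}\big[(x_i^TBx_j)^2+(y_i^TCy_j)^2\big].$$

The matrix $K_j=-\nabla_j^2F_j$ has the quadratic form

$$\begin{aligned}K_j(p,q)={}&(x_j^TBx_j)\,p^TBp+(y_j^TCy_j)\,q^TCq-2p^TAq\\&+2(x_j^TBp)^2+2(y_j^TCq)^2+\sum_{i<j}\big[(x_i^TBp)^2+(y_i^TCq)^2\big].\end{aligned}$$

The points in the next lemma are the limits described in [1]. We also need their spectra, and the fact that no other equilibrium is stable.

**Lemma 5.** *Let $\theta\in\mathcal C$. The equilibria of (7) at which every $K_j\succ0$ are exactly*

$$w_j=\pm\sqrt{\sigma_j}\,(B^{-1/2}u_j,\ C^{-1/2}v_j),\qquad j=1,\dots,r. \tag{8}$$

*At these points, $\gamma(B\oplus C)\preceq K_j\preceq4(B\oplus C)$.*

**Proof:** Assume (8) for the columns before $j$, and use the coordinates $\hat x=B^{1/2}x_j$, $\hat y=C^{1/2}y_j$. For $i<j$, the equation $\nabla_jF_j=0$ gives

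$$\sigma_i\,v_i^T\hat y=(\sigma_i+|\hat x|^2)\,u_i^T\hat x,\qquad \sigma_i\,u_i^T\hat x=(\sigma_i+|\hat y|^2)\,v_i^T\hat y .$$

This linear system is nonsingular unless $\hat x=\hat y=0$. In either case $u_i^T\hat x=v_i^T\hat y=0$.

The equation now reads $\bar A\hat y=|\hat x|^2\hat x$ and $\bar A^T\hat x=|\hat y|^2\hat y$. It follows that $|\hat x|^2=|\hat y|^2=:\sigma$. Either $\sigma=0$, or $(\hat x,\hat y)/\sqrt\sigma$ is a singular pair with singular value $\sigma\le\sigma_j$.

If $\sigma<\sigma_j$, the form $K_j$ takes the negative value $2(\sigma-\sigma_j)$ on $(u_j,v_j)$. If $\sigma=\sigma_j$, we obtain (8), because $\sigma_j$ is simple.

At (8), in these coordinates, $K_j$ preserves each plane spanned by $(u_i,0)$ and $(0,v_i)$. Its eigenvalues there are

- $\sigma_j$ and $\sigma_j+2\sigma_i$, for $i<j$;
- $2\sigma_j$ and $4\sigma_j$, for $i=j$;
- $\sigma_j\pm\sigma_i$, for $i>j$.

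On the orthogonal complement of these planes it equals $\sigma_jI$. All these numbers lie in $[\gamma,4]$. ∎

Now consider the preconditioned system

$$w_j'=W_j^{-1}\nabla_jF_j,\qquad j=1,\dots,r, \tag{9}$$

with smooth $W_j\succ0$ and output $x_r^TBx_r$. At an equilibrium, the derivative of $W_j^{-1}$ multiplies zero. The Jacobian is therefore block triangular with diagonal blocks $-W_j^{-1}K_j$, and its spectrum is real. By Lemma 5, the stable equilibria are exactly (8), where the output is $\sigma_r$.

**Proof of Theorem 4(a), (b):** For $W_j=I$, the spectrum at (8) lies in $[-8,-2\gamma/\kappa]$. For $W_j=B\oplus C$, which requires reading $B$ and $C$, it lies in $[-4,-\gamma]$. In both cases apply Lemma 11 (see Appendix). ∎

### 4.2 Removing the Gap

To remove the gap, it is enough to learn the regression matrix $C^{-1}A^T$ and to read a single Schur complement. The preconditioner is of the standard block-elimination type [12]. What matters here is that it never requires $A$, $B$ and $C$ separately.

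**Proof of Theorem 4(c):** Add to (9) the states $R\in\mathbb R^{n\times m}$ and $s>0$, with

$$R'=A^T-CR,\qquad s'=x_r^TBx_r-s. \tag{10}$$

Besides $Ay,A^Tx,Bx,Cy$, read the two matrices

$$A^T-CR\qquad\text{and}\qquad S=s^2B-\tfrac12(AR+R^TA^T).$$

For a fixed state both are linear in $\theta$. Together they have $N_\gamma(m,n)$ independent entries.

Split $(p,q)\in\mathbb R^m\times\mathbb R^n$ as $(p_0,q_0)+(p_1,q_1)$, where

$$p_0=x(x^TBx)^{-1}x^TBp,\qquad q_0=y(y^TCy)^{-1}y^TCq .$$

Put $q_2=q_1-Rp_1/s$, and define $W_j$ by the quadratic form

$$W_j(p,q)=K_j(p_0,q_0)+\frac{p_1^TSp_1}s+2s|q_2|^2+2(x_j^TBx_j-s)\big(|p_1|^2+|q_1|^2\big). \tag{11}$$

The vectors $p_0$ and $q_0$ lie in the ranges of $x$ and $y$. Hence (11) involves only the state and the readings. The system is defined on the open set where $s>0$, the two inverses exist, and every $W_j\succ0$.

At any equilibrium the Jacobian is block triangular. Its diagonal blocks are the matrices $-W_j^{-1}K_j$, then $m$ copies of $-C$, and $-1$. So its spectrum is real, and a stable equilibrium must satisfy (8), with $R=C^{-1}A^T$ and $s=\sigma_r$.

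Consider such a point. By the proof of Lemma 5, the two parts of $(p,q)$ are $K_j$-orthogonal. Completing the square gives

$$K_j(p,q)=K_j(p_0,q_0)+\frac{p_1^TSp_1}s+s\,q_2^TCq_2+(\sigma_j-s)\big(p_1^TBp_1+q_1^TCq_1\big). \tag{12}$$

Here $S=\sigma_r^2B-AC^{-1}A^T$. Also $p_1^TSp_1\ge0$, because $B^{1/2}p_1$ is orthogonal to $u_1,\dots,u_r$. Thus all four terms of (12) are nonnegative.

Formula (11) comes from (12) by replacing $B$ and $C$ with $2I$ in the last two terms. Since $B\preceq2I\preceq\kappa B$, and likewise for $C$,

$$K_j\preceq W_j\preceq\kappa K_j .$$

So the point lies in the domain of the system, and its spectrum lies in $[-2,-1/\kappa]$. Lemma 11 now gives rate at least $1/\sqrt{2\kappa}$. ∎

Theorems 1 and 4 locate the three thresholds to within $O(nr)$ for all $m\le n$. For sets of equal size they give the table of the Introduction, in the following precise form.

**Corollary 6.** *Let $m=n$ and $k=n-r$. Up to absolute constant factors, the supremum of the rates of solvers with $N$ readings is*

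$$\begin{cases}\sqrt{\gamma/\kappa},&4nr\le N<k^2,\\[2pt] \sqrt\gamma,&n^2+n+4nr\le N<\tfrac12(3k^2+k),\\[2pt] \max(\sqrt\gamma,1/\sqrt\kappa),&\tfrac12(3n^2+n)+4nr\le N<2k^2+k,\\[2pt] 1,&2n^2+n\le N.\end{cases}$$

**Remark 4:** The results also limit the penalty terms proposed in [1]. Let $r=1$ and $2(m+n)<(m-1)(n-1)$. System (1) then coincides with (7) and has rate at least $\gamma/(4\kappa)$. Add to its cost any smooth function of $x$, $y$, $x^TAy$, $x^TBx$ and $y^TCy$. The new gradient system still has $2(m+n)$ readings. If it is a solver, Theorem 1(d) bounds its rate by $900\gamma/\kappa$. Such penalties therefore improve the worst-case local rate by at most an absolute constant factor.

### 4.3 Systems Linear in the Data

Call a system *linear in the data* if $z'=f_0(z)+L(z)\theta$ and its output depends on $z$ alone. The mean flow of a learning rule has this form when the update is quadratic in one centered sample. For these systems, the same thresholds count state variables.

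**Theorem 7.** *Theorem 1 holds for solvers that are linear in the data and have $N$ state variables. Conversely, there are such solvers with at most*

$$5nr,\qquad N_\kappa(m,n)+5nr,\qquad N_\gamma(m,n)+9nr,\qquad N_*(m,n)$$

*state variables, whose rates are at least $\frac12\sqrt{\gamma/\kappa}$, $\frac12\sqrt\gamma$, $1/\kappa$ and $1$, respectively.*

**Proof:** Such a system has as many readings as state variables, which proves the first statement. For the last construction, use $\tilde\theta'=\theta-\tilde\theta$ on $\mathcal C$, with output $\sigma_r(\tilde\theta)$.

For the other three, modify the corresponding system (9) in three ways.

First, replace $w_j'$ on the left by $w_j''+2\sqrt{\delta_0}\,w_j'$, where $\delta_0=2\gamma/\kappa$, $\gamma$ and $1/\kappa$, respectively. The velocities are now state variables.

Second, replace $UT(x^TBx)$ in $\nabla_jF_j$ by an upper triangular state $\Gamma$ obeying

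$$\Gamma'=UT\big(x^TBx+(x')^TBx+x^TBx'\big)-\Gamma ,$$

and treat $UT(y^TCy)$ likewise. The error $e=\Gamma-UT(x^TBx)$ satisfies $e'=-e$. The output is $\Gamma_{rr}$.

Third, compute $W_j$ from stored copies $\tilde\mu$ of the readings $\mu$ that it needs, with $\tilde\mu'=\mu-\tilde\mu$. These readings are $B,C$ in the second construction, and $S,Ay,Bx,Cy$ in the third. The third construction also keeps (10).

All right-hand sides are now affine in $\theta$. The variables $w,w'$ and the two triangular states number at most $4nr+r(r+1)\le5nr$, and the stated counts follow.

At an equilibrium the errors vanish, the copies are exact, and the derivatives of $W_j^{-1}$ again multiply zero. Using the errors as coordinates makes the Jacobian block triangular. One block is the damped form of (9), whose eigenvalues are given in the proof of Lemma 11. The others are $-I$ and, in the third construction, copies of $-C$.

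The stable equilibria therefore correspond to (8). The lower bounds on $\delta$ and upper bounds on $\Lambda$ in the three cases are $(\sqrt{2\gamma/\kappa},\sqrt8)$, $(\sqrt\gamma,2)$ and $(2/\kappa,2)$. These give the stated rates. ∎

## 5 Conclusion

For smooth autonomous CCA solvers, we have found to within $O(nr)$ the number of readings needed to make the local rate independent of the conditioning, of the gap, or of both. For solvers linear in the data, the same numbers give the required state dimension. When $m=n$, the optimal rate in terms of readings is determined up to absolute constants for all $N\ge4nr$ outside three windows of width $O(nr)$.

Two cases are not settled here. When $m<n$ and $N$ lies between $mn$ and $\min(N_\kappa,N_\gamma)$, our bounds place the optimal rate only between the orders $\sqrt{\gamma/\kappa}$ and $\min(\sqrt\gamma,1/\sqrt\kappa)$. When state variables are counted instead of readings, our gap-free system has rate $1/\kappa$ rather than $1/\sqrt\kappa$. No claim is made about global convergence of the constructions.

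## 6 Appendix

We use two classical theorems and two lemmas about spectra.

**Theorem 8** (Borsuk–Ulam [13]). *A continuous odd map from the unit sphere of a $d$-dimensional real normed space into $\mathbb R^j$, with $j<d$, has a zero.*

**Theorem 9** (Vesentini [14]). *If $F$ is a holomorphic square-matrix-valued function on a plane domain, then the logarithm of the spectral radius of $F$ is subharmonic (or identically $-\infty$).*

**Lemma 10.** *Let $J(t)=J_0+tJ_1$, let $\rho>0$, and let $0<a\le b\le(1+\varepsilon)a$. Suppose that for $0\le t\le a$ all eigenvalues of $J(t)$ satisfy $|\lambda|\le1$ and $\operatorname{Re}\lambda\le-\rho$. If $J(b)$ is singular, then $\rho\le8\sqrt\varepsilon$.*

**Proof:** The function $t(\zeta)=a(2+\zeta+\zeta^{-1})/4$ maps the unit circle onto $[0,a]$. Write $b=t(e^{-\tau})=a\cosh^2(\tau/2)$ with $\tau\ge0$. Then $\sinh^2(\tau/2)\le\varepsilon$, so $\tau\le2\sqrt\varepsilon$. Since $\rho\le1$, we may assume $\tau<1$.

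The matrix $\zeta J(t(\zeta))$ is a polynomial in $\zeta$. By Theorem 9 and the maximum principle, its spectral radius is at most $1$ on the unit disc. Thus $J(t(\zeta))$ has spectral radius at most $e$ on the circle $|\zeta|=1/e$.

Let $\alpha(\zeta)$ be the largest real part of an eigenvalue of $J(t(\zeta))$. It is the logarithm of the spectral radius of $\exp J(t(\zeta))$, so it is continuous and subharmonic for $\zeta\ne0$. It is at most $-\rho$ on $|\zeta|=1$ and at most $e$ on $|\zeta|=1/e$. On the annulus between these circles, therefore,

$$\alpha(\zeta)\le-\rho+(e+\rho)\log(1/|\zeta|).$$

Since $\alpha(e^{-\tau})\ge0$, we obtain $\rho\le(e+1)\tau\le8\sqrt\varepsilon$. ∎

**Lemma 11** (momentum, after Polyak [15]). *Suppose a solver $z'=f(z,\theta)$ has real Jacobian spectrum at every equilibrium, and that this spectrum lies in $[-\Lambda_0,-\delta_0]$ at the stable ones, where $\delta_0>0$. Then*

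$$z''+2\sqrt{\delta_0}\,z'=f(z,\theta)$$

*is a solver with the same readings and with rate at least $\sqrt{\delta_0/\Lambda_0}$.*

**Proof:** The equilibria are the old ones with zero velocity. Each old eigenvalue $\lambda$ yields the two roots of $\mu^2+2\sqrt{\delta_0}\,\mu-\lambda=0$. If $\lambda\ge0$, one root is nonnegative. If $\lambda\le-\delta_0$, both roots have real part $-\sqrt{\delta_0}$ and modulus $\sqrt{|\lambda|}$. ∎
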